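\documentclass[12pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}

\title[Decision regions of random ReLU networks]{The number and topology of the decision regions of random deep ReLU networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine the order of the expected number of connected components, and of each higher Betti number of degree less than $d$, of the decision region of a Gaussian ReLU network of any fixed depth on $[0,1]^d$. As the width $n$ grows, this order is $1$ if $d\le2$, $\log n$ if $d=3$, and $n^{(d-3)/2}$ if $d\ge4$. For $d\ge4$ the order is attained with probability bounded away from zero, but the count does not concentrate. We apply our estimates to decision boundaries, to regions classified with a margin, and to local maxima, whose expected number has order $n^{d/2}$.
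\end{abstract}

\maketitle

\section{Introduction}

A neural network classifier is a function $f:\R^d\to\R$ together with a threshold $c$. It accepts the inputs in its \emph{decision region} $\{f\ge c\}$. The number of connected components of this set, and more generally its Betti numbers, are standard measures of the complexity of the classifier \cite{BS,EG}. Unlike the number of linear pieces of $f$, they depend only on the labels that the network assigns.

Most bounds on these quantities concern the worst case over all parameters. In this paper the parameters are independent Gaussian variables, as they are under the usual Bayesian prior or at a Gaussian initialization. The basic average-case question has remained open, even for one hidden layer: \emph{does the decision region of a random ReLU network become more complicated as the network gets wider, and at what rate?} We answer it on the unit cube, for every fixed depth and input dimension.

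\subsection{Previous work}

Bianchini and Scarselli \cite{BS} proposed the sum of the Betti numbers as a way to compare architectures. For ReLU networks, Zhang, Naitzat and Lim \cite{ZNL} bound the number of components by a number of linear regions, and Ergen and Grillo \cite{EG} give worst-case upper and lower bounds on Betti numbers. Restrictions on narrow networks are proved in \cite{GL,NMH}.

For random networks, Hanin and Rolnick \cite{HR} bound the expected number of activation regions in a cube. At fixed depth and width $n$, this gives $O(n^d)$ for the expected number of components. We know of no smaller general bound, and of no lower bound that grows with $n$. The affine geometry of Gaussian ReLU networks is studied further in \cite{OH}. Masden \cite{Masden} computed the topology of decision boundaries of random networks with low-dimensional inputs. In those experiments, width increased the observed topology only in the presence of depth.

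For infinitely wide networks, the size of the level sets is studied in \cite{DMSV}. Di Lillo \cite{DiLillo} computes the expected number of critical points under a regularity condition that excludes ReLU, and finds numerical evidence that the number diverges for ReLU. The same lack of smoothness places ReLU networks outside the theory of nodal sets of smooth Gaussian fields \cite{GW,NS}.

Our proofs adapt several known techniques. We use the density of the biases to count the neurons that switch in a small set, as in \cite{HR}, and control gradients through such counts and chaining, as in \cite{BBC}. Our subdivision follows Plantinga and Vegter \cite{PV}, whose algorithm is analyzed for random polynomials in \cite{CET}. Dyadic subdivision is used to bound persistent homology in \cite{BPPPSS}. Our lower bounds use the barrier method of Nazarov and Sodin \cite{NS}, applied to higher Betti numbers in \cite{GW}, and a finite-width form of local nondeterminism \cite{Pitt}.

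\subsection{Contributions}

The rates are given by the function
\[
\Psi_d(m)=\begin{cases}1,&d\le2,\\ \log m,&d=3,\\ m^{(d-3)/2},&d\ge4.\end{cases}
\]
We begin with informal statements.

\begin{proposition}\label{inf1}
At any fixed depth, each of the Betti numbers $\beta_0,\dots,\beta_{d-1}$ of the decision region of a random ReLU network of width $n$ has expectation of order $\Psi_d(n)$.
\end{proposition}

The precise statements are Theorems \ref{upper} and \ref{lower}. Whether width creates topology is therefore decided by the input dimension. For $d\le2$ it does not, whatever the fixed depth. For $d\ge3$ it does, already with one hidden layer.

The exponent has a simple explanation. On a cube of side $r\ge1/n$, the gradient of $f$ oscillates by about $r^{1/2}$. A component of size $r$ can appear there when $|\nabla f|\lesssim r^{1/2}$ and $|f-c|\lesssim r^{3/2}$, which has probability about $r^{(d+3)/2}$. There are $r^{-d}$ cubes, and the sum of $r^{(3-d)/2}$ over dyadic $r\in[1/n,1]$ has order $\Psi_d(n)$. The work lies in making this count rigorous for deep networks of finite width, with no logarithmic loss.

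\begin{proposition}\label{inf2}
For $d\ge4$, the number of components has order $n^{(d-3)/2}$ with probability bounded away from zero. It also equals one with probability bounded away from zero.
\end{proposition}

This is Theorem \ref{typical}. The growth of the mean is not caused by rare networks, and there is no concentration around the mean.

\begin{proposition}\label{inf3}
The expected number of components on which $f$ exceeds the threshold by a margin $\varepsilon$ has order $\Psi_d(\min\{n,\varepsilon^{-2/3}\})$. The expected number of strict local maxima of $f$ has order $n^{d/2}$.
\end{proposition}

These are Theorems \ref{margin} and \ref{maxima}. The second shows that Proposition \ref{inf1} cannot be obtained by counting the critical points of $f$.

Section \ref{sec:upper} treats upper bounds and Section \ref{sec:lower} lower bounds. Section \ref{sec:app} contains the applications, and Section \ref{sec:concl} lists open questions. Appendix \ref{app:back} states the standard facts that we use, and Appendix \ref{app:proofs} contains all proofs.

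\subsection{Notation}

Fix $d,L\ge1$, a threshold $c\in\R$, and $\sigma_1,\dots,\sigma_{L+1}>0$. The network has $L$ hidden layers of width $n\ge2$:
\[
h^0(x)=x,\qquad z^l=W^lh^{l-1}+b^l,\qquad h^l=n^{-1/2}(z^l)_+,\qquad f=a\cdot h^L+b.
\]
All parameters are independent. The entries of $W^l$ and $a$ are $N(0,1)$, those of $b^l$ are $N(0,\sigma_l^2)$, and $b$ is $N(0,\sigma_{L+1}^2)$. Other weight variances, such as He's, reduce to this case by homogeneity, after rescaling $c$ and the $\sigma_l$. The first $l$ layers generate the $\sigma$-algebra $\F_l$.

Let $K=[0,1]^d$ and $X_c=\{x\in K:f(x)\ge c\}$. Homology has real coefficients, and $\beta_k=\dim H_k(X_c)$. Thus $\beta_0$ counts components. Since $\beta_k=0$ for $k\ge d$, we always take $0\le k<d$. For $\varepsilon\ge0$, let $\beta_k^\varepsilon$ be the rank of the map $H_k(X_{c+\varepsilon})\to H_k(X_c)$ induced by inclusion, so that $\beta_k^0=\beta_k$.

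Define Jacobians at every point by
\[
J^0=I_d,\qquad J^l(x)=n^{-1/2}D^l(x)W^lJ^{l-1}(x),\qquad D^l(x)=\operatorname{diag}\big(\one\{z_i^l(x)>0\}\big).
\]
Put $\nabla f=(J^L)^\top a$ and $\nabla z_i^l=(J^{l-1})^\top W_i^l$, where $W_i^l$ is the $i$th row of $W^l$, viewed as a vector. Along any segment these give the correct derivatives at all but finitely many points, so we may integrate them along segments.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_p$ for the $L^p$ norm of a random variable, and $B(x,r)=x+[-r,r]^d$. A dyadic number is one of $1,\frac12,\frac14,\dots$. Dyadic cubes are the closed cubes obtained by repeatedly halving all sides of $K$. Positive constants $C,\gamma$ may change from line to line. They depend on $d,L,c$, the $\sigma_l$ and any fixed parameters of a statement, but never on $n$, $\varepsilon$, a location or a scale.

\section{Upper bounds}\label{sec:upper}

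\subsection{Regularity of random networks}

For $B=B(x,r)$, let $U_B$ be the number of hidden neurons whose preactivation vanishes somewhere in $B$. Put
\[
\tau_B^l=\sup_{y,y'\in B}\|J^l(y)-J^l(y')\|_F,\qquad
\omega_B^l(\xi)=\sup_{y\in B}\big|(J^l(y)-J^l(x))^\top\xi\big|.
\]
The function $\omega_B^l$ is an $\F_l$-measurable seminorm, and $\omega_B^L(a)$ measures the oscillation of $\nabla f$ on $B$.

\begin{lemma}\label{reg}
Fix $p\ge1$. Let $B=B(x,r)$ with $r\in[1/n,1]$, let $0\le l\le L$, and let $\xi$ be a standard Gaussian vector independent of $\F_l$. Then
\[
\|U_B\|_p\le Cnr,\qquad \|\tau_B^l\|_p\le C\sqrt r,\qquad \|\omega_B^l(\xi)\|_p\le C\sqrt r .
\]
\end{lemma}

Although the gradient is discontinuous, it behaves like a function with H\"older exponent $1/2$ down to the scale $1/n$. It is also nondegenerate.

\begin{lemma}\label{nondeg}
There is a constant $\lambda\ge1$ such that, for $x\in K$ and $0\le l\le L$, the event
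\[
\Gamma_l(x)=\big\{|h^l(x)|\le\lambda,\ \ \lambda^{-2}I_d\preceq J^l(x)^\top J^l(x)\preceq\lambda^2I_d\big\}\in\F_l
\]
has probability at least $1-Ce^{-\gamma n}$.
\end{lemma}

\subsection{Singular cubes}

Set $\delta=3^{-d}/16$ and $\Lambda=1+2\sqrt d/\delta$. For a dyadic cube $Q$ of side $r$ and center $x_Q$, put
\[
Q^*=B(x_Q,r),\quad G_Q=\nabla f(x_Q),\quad \omega_Q=\omega^L_{Q^*}(a),\quad
V_Q=1+\frac{U_{Q^*}}{nr}+\frac{\omega_Q}{\sqrt r}.
\]
Let $\pi_I$ be the orthogonal projection onto the coordinates in $I\subset\{1,\dots,d\}$. Let $I(Q)$ consist of those $i$ for which $Q$ meets neither $\{x_i=0\}$ nor $\{x_i=1\}$.

\begin{definition}
A dyadic cube $Q$ is \emph{singular} if $c\in f(Q)$ and $|\pi_{I(Q)}G_Q|\le\Lambda\omega_Q$.
\end{definition}

\begin{lemma}\label{rare}
Fix an integer $p\ge0$. Let $Q$ be a dyadic cube of side $r\ge1/n$, let $|I|=j$, and let $A$ be the event $|\pi_IG_Q|\le\Lambda\omega_Q$. Then
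\[
\E[V_Q^p\one_A]\le Cr^{j/2},\qquad
\E\big[V_Q^p\one_A\one\{c\in f(Q)\}\big]\le
\begin{cases}Cr^{1+j/2},&j<d,\\ Cr^{(d+3)/2},&j=d.\end{cases}
\]
Consequently,
\begin{equation}\label{scale}
\E\sum_{Q\text{ singular of side }r}V_Q^p\le Cr^{(3-d)/2}.
\end{equation}
\end{lemma}

The next statement is deterministic. It says that singular cubes account for all of the topology.

\begin{proposition}\label{subdiv}
Let $\varepsilon\ge0$ and let $r_*$ be dyadic. Suppose that every singular cube $Q$ of side $r_*$ contains a union $Y_Q$ of at most $m_Q$ convex polytopes with $X_{c+\varepsilon}\cap Q\subset Y_Q\subset X_c$. Then
\[
\sum_{k<d}\beta_k^\varepsilon\le C\Big(1+\#\{\text{singular cubes of side at least }r_*\}+\sum_{Q\text{ singular of side }r_*}m_Q^d\Big).
\]
\end{proposition}

Taking $r_*$ of order $1/n$ gives the first half of Proposition \ref{inf1}.

\begin{theorem}\label{upper}
For every $n\ge2$, we have $\E\sum_k\beta_k\le C\Psi_d(n)$.
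\end{theorem}

\section{Lower bounds}\label{sec:lower}

\subsection{Small components}

Near a given point, the last hidden layer contains many approximate copies of any prescribed neuron.

\begin{definition}
Let $\eta>0$ and $(\theta,w)\in\R\times\R^d$. Neuron $i$ of layer $L$ \emph{imitates} $(\theta,w)$ at $(x,s)$, with tolerance $\eta$, if
\[
|z_i^L(x)-s\theta|\le\eta s\qquad\text{and}\qquad|\nabla z_i^L(y)-w|\le\eta\quad\text{for all }y\in B(x,s).
\]
\end{definition}

\begin{lemma}\label{rich}
Fix a finite set $\mathcal N\subset\R\times\R^d$ and a tolerance $\eta>0$. There are $\gamma_1,C>0$ such that, for $x\in K$ and $s\in[1/n,1]$, the following holds with probability at least $1-C(\sqrt s+1/(ns))$: every member of $\mathcal N$ is imitated at $(x,s)$ by at least $\gamma_1ns$ neurons.
\end{lemma}

When this event occurs, we call $(x,s)$ \emph{rich} for $(\mathcal N,\eta)$. A change of bounded norm in the output weights can then draw a prescribed shape of width $s$ and height $s^{3/2}$.

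We use the following shapes. For $1\le k<d$, let $\Sigma_k\subset\R^d$ be a round $k$-sphere of radius $1/2$ centered at the origin. Let $\Sigma_0$ be a segment of length $1$ centered at the origin. Let $N_k$ be the closed Euclidean $1/4$-neighborhood of $\Sigma_k$. Each $\Sigma_k$ is connected, has $\dim H_k(\Sigma_k)=1$, and is a retract of $N_k$.

\begin{proposition}\label{barrier}
There are constants $C_0,r_0,\gamma>0$ such that, if $r\in[C_0/n,r_0]$ and $B(x,r)\subset K$, then with probability at least $\gamma r^{(d+3)/2}$,
\begin{equation}\label{shape}
f\ge c+r^{3/2}\ \text{ on }x+r\Sigma_k,\qquad f<c\ \text{ on }B(x,r)\setminus(x+rN_k).
\end{equation}
\end{proposition}

Different locations and scales produce different components. This gives the second half of Proposition \ref{inf1}.

\begin{theorem}\label{lower}
For $0\le k<d$ and all sufficiently large $n$, we have $\E\beta_k\ge\gamma\Psi_d(n)$.
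\end{theorem}

The components that we construct lie in the interior of $K$. The lower bound therefore also holds for the decision region in all of $\R^d$.

\subsection{Fluctuations}

To go beyond expectations, we need to know how much randomness remains at one point once the value and gradient are given at another.

\begin{lemma}\label{twopoint}
There are a finite set $\mathcal N'$ and a tolerance $\eta'$ with the following property. Suppose that $\Gamma_L(x)$ holds, that $(x,s)$ is rich for $(\mathcal N',\eta')$, and that $s/2\le|x'-x|_\infty\le s$. Then, given $\F_L$, the vector $(f(x),\nabla f(x),f(x'),\nabla f(x'))$ has a density bounded by $Cs^{-(d+3)/2}$.
\end{lemma}

The function $|x|^{-(d+3)/2}$ is locally integrable exactly when $d\ge4$, and this leads to Proposition \ref{inf2}.

\begin{theorem}\label{typical}
Let $d\ge4$ and $0\le k<d$. For all sufficiently large $n$,
\[
\PP\big(\beta_k\ge\gamma n^{(d-3)/2}\big)\ge\gamma\qquad\text{and}\qquad\PP(X_c=K)\ge\gamma .
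\]
\end{theorem}

\section{Application: decision boundaries, margins and local maxima}\label{sec:app}

We first transfer the result to the decision boundary.

\begin{corollary}\label{boundary}
Let $Z=\{x\in K:f(x)=c\}$. For $0\le k<d$ and all sufficiently large $n$,
\[
\gamma\Psi_d(n)\le\E\dim H_k(Z)\le C\Psi_d(n).
\]
\end{corollary}

Next, note that $\beta_0^\varepsilon$ counts the components of $X_c$ that contain an input accepted with margin $\varepsilon$.

\begin{theorem}\label{margin}
There are constants $n_0,\varepsilon_0>0$ such that, for $n\ge n_0$, $0<\varepsilon\le\varepsilon_0$ and $0\le k<d$,
\[
\gamma\,\Psi_d(\min\{n,\varepsilon^{-2/3}\})\le\E\beta_k^\varepsilon\le C\,\Psi_d(\min\{n,\varepsilon^{-2/3}\}).
\]
\end{theorem}

At a fixed margin, then, the expected topology is bounded in the width in every dimension. The growth in Theorem \ref{lower} comes from features that barely cross the threshold.

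Finally, we give a finite-width counterpart of the divergence observed in \cite{DiLillo}.

\begin{theorem}\label{maxima}
Let $M$ be the number of strict local maxima of $f$ in the interior of $K$. For all sufficiently large $n$, we have $\gamma n^{d/2}\le\E M\le Cn^{d/2}$.
\end{theorem}

\section{Conclusion}\label{sec:concl}

We have found the order of every expected Betti number of the decision region of a Gaussian ReLU network on a cube, as a function of the width and of the margin. Dimension three separates bounded from polynomial growth. Our constants depend on $d$ and $L$, and we do not determine this dependence. We also leave open the typical size of $\beta_k$ when $d=3$, the existence of a limit law for $n^{(3-d)/2}\beta_k$ when $d\ge4$, and the effect of training.

\appendix

\section{Gaussian measures, nerves and approximation}\label{app:back}

We use the following facts. For (F1), (F2) and Bernstein's inequality, see \cite{Vershynin}.

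\begin{itemize}
\item[(F1)] If $W$ is an $n\times n$ or $n\times d$ standard Gaussian matrix, each moment of $n^{-1/2}\|W\|_{\mathrm{op}}$ is bounded uniformly in $n$.
\item[(F2)] If $\xi_1,\dots,\xi_N$ are centered Gaussian vectors in $\R^d$ with $\E|\xi_i|^2\le\tau^2$, then $\|\max_i|\xi_i|\|_p\le C_{p,d}\,\tau\sqrt{1+\log N}$.
\item[(F3)] A centered Gaussian measure $\mu$ satisfies $\mu(A\cap A')\ge\mu(A)\mu(A')$ for all closed convex sets $A,A'$ symmetric about the origin \cite{Royen}.
\item[(F4)] If $\mu$ is standard Gaussian and $A=-A$, then $\mu(A+v)\ge e^{-|v|^2/2}\mu(A)$. Indeed, $\mu(A+v)=e^{-|v|^2/2}\int_A\cosh(v\cdot y)\,d\mu(y)$.
\item[(F5)] A finite union of convex polytopes is homotopy equivalent to its nerve \cite{Bjorner}. In particular, its $k$th Betti number is at most the number of subfamilies of $k+1$ polytopes with a common point.
\item[(F6)] The functions $y\mapsto(\theta+w\cdot y)_+$ span a dense subspace of $C([-1,1]^d)$ \cite{LLPS}.
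\end{itemize}

\section{Proofs}\label{app:proofs}

We start with the results of Section \ref{sec:upper}.

\begin{proof}[Proof of Lemma \ref{reg}]
We use induction on $l$, for all $p$ and all admissible cubes at once. For $l=0$, both $\tau^0_B$ and $\omega^0_B$ vanish. Assume their bounds for the layers before $l$. By (F1), all moments of
\[
R=\prod_{j\le l}\max\{1,n^{-1/2}\|W^j\|_{\mathrm{op}}\}
\]
are bounded.

\emph{Neurons that switch.} For $j\le l$, let $M_{ji}=\sup_B|\nabla z_i^j|$. We have
\[
M_{ji}\le|J^{j-1}(x)^\top W_i^j|+\omega_B^{j-1}(W_i^j).
\]
Given $\F_{j-1}$, the vector in the first term is Gaussian with total variance $\|J^{j-1}(x)\|_F^2\le dR^2$. With the induction hypothesis, this bounds all moments of $M_{ji}$.

Let $\chi_{ji}$ be the indicator of $|z_i^j(x)|\le\sqrt d\,rM_{ji}$. It equals one if $z_i^j$ vanishes somewhere in $B$. The $M_{ji}$ do not depend on $b^j$. Hence, given $\F_{j-1}$ and $W^j$, the $\chi_{ji}$ are independent over $i$, with means at most $CrM_{ji}$.

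For an integer $p$, expand $\E(\sum_i(1+M_{ji}^2)\chi_{ji})^p$. At most $Cn^q$ terms involve exactly $q$ distinct indices. Each of them is at most $Cr^q$, by this conditioning and H\"older's inequality. Since $nr\ge1$,
\[
S_B:=\sum_{j\le l}\sum_i(1+M_{ji}^2)\chi_{ji}\qquad\text{satisfies}\qquad\|S_B\|_p\le Cnr.
\]
At $l=L$ this gives the bound on $U_B$.

\emph{Jacobians.} For $y,y'\in B$, telescoping gives
\[
J^l(y)-J^l(y')=\sum_{j\le l}P_j\,n^{-1/2}\big(D^j(y)-D^j(y')\big)W^jJ^{j-1}(y),
\]
where $P_j$ is the ordered product of the matrices $n^{-1/2}D^q(y')W^q$ for $j<q\le l$. We have $\|P_j\|_{\mathrm{op}}\le R$. The $i$th row of $(D^j(y)-D^j(y'))W^jJ^{j-1}(y)$ has norm at most $\chi_{ji}M_{ji}$. So $\tau_B^l\le lR(S_B/n)^{1/2}$, and $\|\tau_B^l\|_p\le C\sqrt r$.

\emph{Chaining.} We may assume $p>2d$. Subdivide $B$ by halving, so that generation $m$ consists of $2^{md}$ cubes of half-side $r2^{-m}$. Stop at the generation $m_*$ with $r2^{-m_*}\in[1/n,2/n)$.

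Put $g=(J^l)^\top\xi$. The increment of $g$ from the center of a cube of generation $m$ to the center of its parent is Gaussian given $\F_l$. By the bound on $\tau^l$ for the parent, its $L^p$ norm is at most $C(r2^{-m})^{1/2}$. On a cube $B'$ of generation $m_*$, the matrix $J^l$ takes at most $2^{S_{B'}}$ values. Applying (F2) given $\F_l$,
\[
\|\omega^l_{B'}(\xi)\|_p\le C\big\|\tau^l_{B'}(1+S_{B'})^{1/2}\big\|_p\le C(r2^{-m_*})^{1/2}.
\]
The maximum of $N$ nonnegative variables has $L^p$ norm at most $N^{1/p}$ times the largest of their norms. Summing over generations,
\[
\|\omega_B^l(\xi)\|_p\le C\sum_{m=0}^{m_*}2^{md/p}(r2^{-m})^{1/2}\le C\sqrt r.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{nondeg}]
The case $l=0$ is clear. Condition on $\F_{l-1}$ and suppose that $\Gamma_{l-1}(x)$ holds. The pairs $(z_i,g_i)=(z_i^l(x),\nabla z_i^l(x))$ are then independent centered Gaussian vectors with a common bounded covariance. We have
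\[
|h^l(x)|^2=\frac1n\sum_i(z_i)_+^2,\qquad J^l(x)^\top J^l(x)=\frac1n\sum_i\one\{z_i>0\}\,g_ig_i^\top.
\]
The first average has bounded mean. By the symmetry $(z_i,g_i)\mapsto(-z_i,-g_i)$, the second has mean $\frac12J^{l-1}(x)^\top J^{l-1}(x)$. The summands are subexponential. By Bernstein's inequality, every entry of both averages is within $1/(4d\lambda^2)$ of its mean, except with probability $Ce^{-\gamma n}$. This gives $\Gamma_l(x)$ with a larger $\lambda$. There are only $L$ such steps.
\end{proof}

\begin{proof}[Proof of Lemma \ref{rare}]
Write $J=J^L(x_Q)$, $G=G_Q$, $\omega=\omega^L_{Q^*}$ and $\tau=\tau^L_{Q^*}$. Let
\[
\Gamma=\Gamma_L(x_Q)\cap\{\tau\le1/(2\lambda\Lambda)\}\in\F_L.
\]
By Lemmas \ref{reg} and \ref{nondeg}, Markov's inequality and $r\ge1/n$, we have $\PP(\Gamma^c)\le C_qr^q$ for every $q$. All moments of $V_Q$ are bounded, so $\Gamma^c$ contributes at most $Cr^{(d+3)/2}$ to each expectation.

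Condition on $\F_L$ and assume $\Gamma$. Write $a=a'+a''$, where $a'$ is the orthogonal projection of $a$ onto the span of the columns of $J$ indexed by $I$. Then $\pi_IG$ depends only on $a'$, so it is independent of $a''$. It has a bounded density on $\R^I$, and $|a'|\le\lambda|\pi_IG|$. Put $\omega''=\omega(a'')$. Then
\[
\omega_Q\le\tau|a'|+\omega''\le\frac{|\pi_IG|}{2\Lambda}+\omega''.
\]
On $A$, it follows that
\begin{equation}\label{decouple}
|\pi_IG|\le2\Lambda\omega'',\qquad\omega_Q\le2\omega'',\qquad|G|\le C\omega''+|J^\top a''|.
\end{equation}
In particular $V_Q\le2V''$ on $A$, where $V''$ is defined like $V_Q$ with $\omega''$ in place of $\omega_Q$.

Given $\F_L$ and $a''$, the first inequality in \eqref{decouple} has probability at most $C(\omega'')^j$. Given $\F_L$ and $a$, the event $c\in f(Q)$ confines $b$ to an interval of length at most $\sqrt d\,r(|G|+\omega_Q)$. The contributions of $\Gamma$ to the two expectations are therefore at most
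\[
C\,\E\big[\one_\Gamma(V'')^p(\omega'')^j\big]\qquad\text{and}\qquad
Cr\,\E\big[\one_\Gamma(V'')^p(\omega'')^j(\omega''+|J^\top a''|)\big].
\]
Since $a''=\E[a\mid\F_L,a'']$, Jensen's inequality and Lemma \ref{reg} give $\|\omega''\|_q\le C_q\sqrt r$. All moments of $V''$ and of $\one_\Gamma|J^\top a''|$ are bounded, and $J^\top a''=0$ when $j=d$. H\"older's inequality gives the stated bounds.

At most $Cr^{-j}$ dyadic cubes of side $r$ have $|I(Q)|=j$. Since $1-j/2\ge(3-d)/2$ for $j\le d-1$, summation gives \eqref{scale}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{subdiv}]
Starting from $K$, subdivide every singular cube of side greater than $r_*$. The leaves of the resulting tree tile $K$. Their number is at most $1+2^d$ times the number of singular cubes of side at least $r_*$, or is one if there are none. We assign a set $Y_Q\subset X_c\cap Q$ to each leaf $Q$, whose side we denote by $r$.

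\begin{enumerate}
\item[(i)] If $Q$ is singular, then $r=r_*$ and $Y_Q$ is given.
\item[(ii)] If $c\notin f(Q)$, put $Y_Q=X_c\cap Q$. This is $Q$ or the empty set.
\item[(iii)] Otherwise $|\pi_{I(Q)}G_Q|>\Lambda\omega_Q$. Put $e_Q=\sqrt d\,r\omega_Q$ and
\[
Y_Q=\{y\in Q:f(x_Q)+G_Q\cdot(y-x_Q)\ge c+e_Q\}.
\]
The affine function here is within $e_Q$ of $f$ on $Q$. So $Y_Q$ is a convex polytope contained in $X_c$, and it contains $\{y\in Q:f(y)\ge c+2e_Q\}$.
\end{enumerate}
Let $Y=\bigcup_QY_Q$. We deform $X_{c+\varepsilon}$ into $Y$ without decreasing $f$, and then bound the homology of $Y$.

\emph{The deformation.} For a leaf of type (iii), let $v_Q$ be the unit vector in the direction of $\pi_{I(Q)}G_Q$. Choose a continuous $\varphi_Q:\R^d\to[0,1]$ that equals $1$ on $B(x_Q,5r/8)$ and vanishes outside $B(x_Q,3r/4)$. Define
\[
\Phi_Q(y)=y+\delta r\varphi_Q(y)v_Q.
\]
If $y\in K$ is moved, the segment from $y$ to $\Phi_Q(y)$ lies in $Q^*$. It also lies in $K$, because only coordinates in $I(Q)$ change, and these take values in $(0,1)$ on $Q^*$. Along this segment,
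\[
\nabla f\cdot v_Q\ge|\pi_{I(Q)}G_Q|-\omega_Q\ge(\Lambda-1)\omega_Q.
\]
So $f$ does not decrease along it. If $\varphi_Q(y)=1$, then $f$ increases by at least $\delta r(\Lambda-1)\omega_Q=2e_Q$.

Let $\Phi$ be the composition of all the $\Phi_Q$, applying larger cubes first. We claim that the maps belonging to cubes of one side $r$ move any point along a path of total length at most $r/16$. Indeed, while the point has travelled at most this far under these maps, it can be moved only by cubes whose centers are within sup-distance $r$ of where it started. There are at most $3^d$ of these, and each moves it by at most $\delta r$. The claim follows by induction on the number of maps applied.

Thus all maps of side at most $r$ together move a point by at most $r/8$. Let $y\in X_{c+\varepsilon}$, and let $Q$ be a leaf containing $\Phi(y)$. If $Q$ has type (i) or (ii), then $\Phi(y)\in X_{c+\varepsilon}\cap Q\subset Y_Q$. If $Q$ has type (iii), the point was in $B(x_Q,5r/8)$ when $\Phi_Q$ was applied. Hence $f(\Phi(y))\ge c+2e_Q$, and again $\Phi(y)\in Y_Q$.

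Concatenating the straight-line homotopies shows that the inclusion $X_{c+\varepsilon}\to X_c$ is homotopic to $\Phi$, which factors through $Y$. Therefore $\beta_k^\varepsilon\le\dim H_k(Y)$.

\emph{The count.} By (F5), it suffices to count the intersecting subfamilies of at most $d$ of the polytopes that make up $Y$. Assign each subfamily to a smallest leaf $Q$ among those involved. Each leaf involved touches $Q$ and is at least as large, so it contains one of the at most $3^d$ dyadic cubes of the size of $Q$ that meet $Q$. Thus only $3^d$ leaves are available. Each leaf of type (ii) or (iii) supplies at most one polytope. The number of subfamilies assigned to $Q$ is therefore at most $C(1+\sum_{Q'}m_{Q'}^d)$, where $Q'$ ranges over the available leaves of type (i). Such a $Q'$ has the smallest possible side, so it is available for at most $3^d$ leaves $Q$. Summing over $Q$ completes the proof.
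\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
Any $m$ hyperplanes cut a convex polytope in $\R^d$ into at most $(1+m)^d$ full-dimensional pieces. Apply this layer by layer, using only the neurons that vanish somewhere in a dyadic cube $Q$. It shows that $Q$ is a union of at most
\begin{equation}\label{pieces}
m_Q=(1+U_{Q^*})^{dL}
\end{equation}
convex polytopes on which $h^L$, and hence $f$, is affine.

Let $r_*$ be the dyadic number in $[1/n,2/n)$. For cubes of this side, $m_Q\le CV_Q^{dL}$. Apply Proposition \ref{subdiv} with $\varepsilon=0$ and $Y_Q=X_c\cap Q$. By \eqref{scale},
\[
\E\sum_k\beta_k\le C\sum_{r\ge r_*\text{ dyadic}}r^{(3-d)/2}\le C\Psi_d(n).\qedhere
\]
\end{proof}

We turn to the results of Section \ref{sec:lower}.

\begin{proof}[Proof of Lemma \ref{rich}]
By a union bound, it suffices to treat one pair $(\theta,w)$. Condition on $\F_{L-1}$ and assume $\Gamma_{L-1}(x)$. The neurons of layer $L$ are then independent and identically distributed.

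The centered Gaussian vector $(z_i^L(x),\nabla z_i^L(x))$ has bounded covariance. Its gradient part has covariance at least $\lambda^{-2}I_d$, and the conditional variance of $z_i^L(x)$ given that part is at least $\sigma_L^2$. So its density is bounded below on bounded sets. Hence the event
\[
|z_i^L(x)-s\theta|\le\eta s,\qquad|\nabla z_i^L(x)-w|\le\eta/2
\]
has conditional probability at least $4\gamma_1s$, for a constant $\gamma_1>0$. On this event, neuron $i$ imitates $(\theta,w)$ unless $\omega^{L-1}_{B(x,s)}(W_i^L)>\eta/2$.

Let $q$ be the conditional probability of this last inequality. It does not involve $b_i^L$. Integrating over $b_i^L$ shows that it holds together with $|z_i^L(x)-s\theta|\le\eta s$ with conditional probability at most $C_1sq$. By Lemma \ref{reg}, $\E q\le C\sqrt s$. So $C_1q\le2\gamma_1$ except with probability $C\sqrt s$.

When $C_1q\le2\gamma_1$, the number of imitating neurons is conditionally binomial with mean at least $2\gamma_1ns$. By Chebyshev's inequality, it is less than $\gamma_1ns$ with probability at most $C/(ns)$. Finally, $\Gamma_{L-1}(x)$ fails with probability at most $Ce^{-\gamma n}\le C/(ns)$.
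\end{proof}

We record how richness is used. Suppose that the set $S$ of neurons imitating $(\theta,w)$ at $(x,s)$ has size at least $\gamma_1ns$. Put
\[
u_{\theta,w}=\frac{\sqrt{ns}}{|S|}\one_S\in\R^n,\qquad\tilde z_i(y)=\frac{z_i^L(x+sy)}{s}.
\]
Then $u_{\theta,w}$ is $\F_L$-measurable and $|u_{\theta,w}|\le\gamma_1^{-1/2}$. For $y\in[-1,1]^d$ and $i\in S$,
\begin{equation}\label{imit}
|\tilde z_i(y)-\theta-w\cdot y|\le(1+\sqrt d)\eta.
\end{equation}
Moreover,
\begin{equation}\label{avg}
\begin{aligned}
u_{\theta,w}\cdot h^L(x+sy)&=\frac{s^{3/2}}{|S|}\sum_{i\in S}\tilde z_i(y)_+,\\
J^L(x+sy)^\top u_{\theta,w}&=\frac{s^{1/2}}{|S|}\sum_{i\in S}\one\{\tilde z_i(y)>0\}\,\nabla z_i^L(x+sy).
\end{aligned}
\end{equation}

\begin{proof}[Proof of Proposition \ref{barrier}]
Let $g(y)=\max\{4-32\operatorname{dist}(y,\Sigma_k),-4\}$. By (F6), some finite sum $\sum_{(\theta,w)\in\mathcal N}\alpha_{\theta,w}(\theta+w\cdot y)_+$ is within $1$ of $g$ on $[-1,1]^d$. Choose $\eta$ with $(1+\sqrt d)\eta\sum|\alpha_{\theta,w}|\le1$.

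Write $B=B(x,r)$. Call $(x,r)$ \emph{good} if $\Gamma_L(x)$ holds, $(x,r)$ is rich for $(\mathcal N,\eta)$, and
\[
\E[\omega^L_B(a)\mid\F_L]\le\kappa\sqrt r/2.
\]
This is an $\F_L$-measurable event. By Lemmas \ref{reg}, \ref{nondeg} and \ref{rich}, we can fix $\kappa$ and $C_0$ large and $r_0$ small so that it has probability at least $3/4$ for $r\in[C_0/n,r_0]$.

Condition on $\F_L$ and suppose that $(x,r)$ is good. Let $u=\sum\alpha_{\theta,w}u_{\theta,w}$. By \eqref{imit} and \eqref{avg},
\begin{equation}\label{u}
|u|\le C,\quad|J^L(x)^\top u|\le C\sqrt r,\quad
\sup_{y\in[-1,1]^d}|r^{-3/2}u\cdot h^L(x+ry)-g(y)|\le2.
\end{equation}
Consider the symmetric convex set
\[
E_0=\big\{(\xi,t):|\xi\cdot h^L(x)+t|\le r^{3/2},\ |J^L(x)^\top\xi|_\infty\le\sqrt r,\ \omega^L_B(\xi)\le\kappa\sqrt r\big\}.
\]
For $(\xi,t)=(a,b)$, the first condition has probability at least $\gamma r^{3/2}$. The second is an intersection of $d$ slabs, each of probability at least $\gamma\sqrt r$. The third has probability at least $1/2$. By (F3), $\PP((a,b)\in E_0\mid\F_L)\ge\gamma r^{(d+3)/2}$.

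Every $(\xi,t)\in E_0$ satisfies $|\xi\cdot h^L+t|\le Tr^{3/2}$ on $B$, where $T=1+d+\kappa\sqrt d$. Let $E(x,r)$ be the event that $(x,r)$ is good and $(a-Tu,b-c)\in E_0$. The shift has bounded norm, so (F4) gives
\begin{equation}\label{cond}
\PP(E(x,r)\mid\F_L)\ge\gamma r^{(d+3)/2}\qquad\text{whenever $(x,r)$ is good.}
\end{equation}
On $E(x,r)$, the function $(f(x+ry)-c)/(Tr^{3/2})$ is within $3$ of $g(y)$ on $[-1,1]^d$. Since $g=4$ on $\Sigma_k$ and $g=-4$ outside $N_k$, this implies \eqref{shape}. For later use, note that $E(x,r)$ also implies
\begin{equation}\label{jet}
|f(x)-c|\le Cr^{3/2},\qquad|\nabla f(x)|\le C\sqrt r.\qedhere
\end{equation}
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
Suppose that \eqref{shape} holds. The compact set $x+rN_k$ lies in the interior of $B(x,r)$. So the component $\mathcal C$ of $X_c$ that contains $x+r\Sigma_k$ is contained in $x+rN_k$, and it retracts onto $x+r\Sigma_k$. Hence the generator of $H_k(x+r\Sigma_k)$ is nonzero in $H_k(\mathcal C)$. The diameter of $\mathcal C$ lies in $[r,3r/2]$.

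Let $r$ range over the dyadic numbers in $[C_0/n,r_0]$, and let $B(x,r)$ range over the dyadic cubes of side $2r$. Components obtained at one scale lie in disjoint open cubes. Those obtained at different scales have different diameters. So $\beta_k$ is at least the number of pairs $(x,r)$ for which \eqref{shape} holds. For large $n$, Proposition \ref{barrier} gives
\[
\E\beta_k\ge\gamma\sum_{r\in[C_0/n,r_0]\text{ dyadic}}r^{(3-d)/2}\ge\gamma\Psi_d(n).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{twopoint}]
Let $e_1,\dots,e_d$ be the standard basis of $\R^d$ and $\hat e_0,\dots,\hat e_d$ that of $\R\times\R^d$. Let $\mathcal N'$ consist of the vectors $\nu=(-2,\pm8e_j)$ and all their translates $\nu+\hat e_m$.

Condition on $\F_L$ and define two linear functions of $(a,b)$:
\begin{align*}
T_1&=\big(f(x),\nabla f(x)\big),\\
T_2&=\Big(\frac{f(x')-f(x)-\nabla f(x')\cdot(x'-x)}{s^{3/2}},\ \frac{\nabla f(x')-\nabla f(x)}{s^{1/2}}\Big).
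\end{align*}
The linear map from the vector in the statement to $(T_1,T_2)$ has absolute determinant $s^{-(d+3)/2}$. By $\Gamma_L(x)$ and the independent bias $b$, the density of $T_1$ is bounded. It therefore suffices to show that the conditional covariance of $T_2$ given $T_1$ is at least $\gamma I_{d+1}$.

Put $y=(x'-x)/s$. Choose $j$ and a sign such that $\pm y_j\ge1/2$, and let $\nu=(-2,\pm8e_j)$. Each $(\theta,w)\in\{\nu,\nu+\hat e_0,\dots,\nu+\hat e_d\}$ satisfies $\theta\le-1$ and $\theta+w\cdot y\ge1$. If $\eta'$ is small, \eqref{imit} shows that all neurons imitating it are inactive at $x$ and active at $x'$. By \eqref{imit} and \eqref{avg},
\[
T_1(u_{\theta,w},0)=0,\qquad|T_2(u_{\theta,w},0)-(\theta,w)|\le2(1+\sqrt d)\eta'.
\]
For a unit vector $\zeta\in\R^{d+1}$, put $v=(\sum_m\zeta_m(u_{\nu+\hat e_m}-u_\nu),0)$. Then $T_1v=0$ and $|v|\le C$. If $\eta'$ is small enough in terms of $d$, then also $\zeta\cdot T_2v\ge1/2$.

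The component of $(a,b)$ along $v/|v|$ is a standard Gaussian variable. It is independent of the orthogonal component, which determines $T_1$. Its coefficient in $\zeta\cdot T_2$ is at least $1/(2|v|)$. Hence the conditional variance of $\zeta\cdot T_2$ given $T_1$ is at least $1/(4|v|^2)\ge\gamma$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{typical}]
Let $s_0\le r_0$ be a small dyadic constant and $C_2\ge C_0$ a large constant. Let $r$ be the dyadic number in $[C_2/n,2C_2/n)$. Let $\mathcal G$ be the set of centers of the dyadic cubes of side $2r$ in $[0,s_0]^d$.

For $x\in\mathcal G$, let $R_x\in\F_L$ be the event that $(x,s)$ is rich for $(\mathcal N',\eta')$ for every dyadic $s\in[r,s_0]$. Summing the bound of Lemma \ref{rich} over $s$ gives $\PP(R_x^c)\le C(\sqrt{s_0}+1/C_2)$. Fix $s_0$ and $C_2$ so that this is at most $1/4$. Then, with probability at least $1/2$, the event $R_x$ holds and $(x,r)$ is good.

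Let $N$ be the number of $x\in\mathcal G$ for which $R_x\cap E(x,r)$ occurs. As in the proof of Theorem \ref{lower}, $\beta_k\ge N$. By \eqref{cond}, $\E N\ge\gamma r^{(3-d)/2}$.

If distinct points $x,x'$ are both counted, then \eqref{jet} confines $(f(x),\nabla f(x),f(x'),\nabla f(x'))$ to a fixed set of volume $Cr^{d+3}$. Moreover, the hypotheses of Lemma \ref{twopoint} hold for some dyadic $s\in[r,s_0]$. Therefore
\[
\E N^2\le\E N+Cr^{d+3}\sum_{x\ne x'\in\mathcal G}|x-x'|^{-(d+3)/2}\le\E N+Cr^{3-d}.
\]
Here the double sum is at most $Cr^{-2d}$, because $(d+3)/2<d$. So $\E N^2\le C(\E N)^2$, and the Paley--Zygmund inequality gives $\PP(N\ge\E N/2)\ge\gamma$.

For the second assertion, apply Lemma \ref{reg} to $K$ and Lemma \ref{nondeg} to its center. They show that $\sup_K|a\cdot h^L|\le C$ with probability at least $1/2$. The independent event $b\ge c+C$ has a fixed positive probability. When both occur, $X_c=K$.
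\end{proof}

It remains to prove the results of Section \ref{sec:app}.

\begin{proof}[Proof of Corollary \ref{boundary}]
Let $X^-=\{x\in K:f(x)\le c\}$. The polyhedra $X_c$ and $X^-$ have union $K$ and intersection $Z$. Since $K$ is contractible, the Mayer--Vietoris sequence gives
\[
\dim H_k(Z)=\beta_k+\dim H_k(X^-)-\one\{k=0\}.
\]
The function $-f$ has the same law as $f$, so Theorem \ref{upper} applies to $X^-$ with threshold $-c$. This gives the upper bound. If \eqref{shape} holds for some $(x,r)$, then $X^-$ is nonempty and $\dim H_k(Z)\ge\beta_k$. So the count in the proof of Theorem \ref{lower} is also a lower bound for $\dim H_k(Z)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{margin}]
If \eqref{shape} holds with $r\ge\varepsilon^{2/3}$, then $x+r\Sigma_k\subset X_{c+\varepsilon}$. The proof of Theorem \ref{lower}, restricted to these scales, gives the lower bound.

If $\varepsilon^{2/3}\le1/n$, the upper bound follows from $\beta_k^\varepsilon\le\beta_k$. Otherwise let $r_*$ be the dyadic number in $[\varepsilon^{2/3},2\varepsilon^{2/3})$. Split each singular cube $Q$ of side $r_*$ into $m_Q=q^d$ equal cubes $P$, where $q=1+\lceil2\sqrt d\,r_*\omega_Q/\varepsilon\rceil\le CV_Q$. On a cube $P$ with center $x_P$, the affine function $A_P(y)=f(x_P)+G_Q\cdot(y-x_P)$ is within $\varepsilon/2$ of $f$. So
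\[
Y_Q=\bigcup_P\{y\in P:A_P(y)\ge c+\varepsilon/2\}
\]
satisfies the hypothesis of Proposition \ref{subdiv}. By \eqref{scale},
\[
\E\beta_k^\varepsilon\le C\sum_{r\ge r_*\text{ dyadic}}r^{(3-d)/2}\le C\Psi_d(\varepsilon^{-2/3}).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{maxima}]
Tile $K$ by dyadic cubes $Q$ of side $r\in[1/n,2/n)$. If $|G_Q|>\omega_Q$, then $f$ strictly increases in the direction $G_Q$ throughout $Q^*$, so $Q$ contains no local maximum. A convex polytope on which $f$ is affine contains at most one strict local maximum. By \eqref{pieces} and the first bound of Lemma \ref{rare} with $j=d$,
\[
\E M\le C\sum_Q\E\big[V_Q^{dL}\one\{|G_Q|\le\omega_Q\}\big]\le Cr^{-d/2}\le Cn^{d/2}.
\]

For the lower bound, use the notation of the proof of Proposition \ref{barrier}, with $k=0$. Let $r$ be dyadic in $[C_0/n,2C_0/n)$, and let $B=B(x,r)$ be a dyadic cube. For large $n$, with probability at least $1/2$ the pair $(x,r)$ is good and $\tau_B^L<1/\lambda$. Condition on $\F_L$ and assume both.

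Drop the first condition in the definition of $E_0$. By (F3) and (F4), the vector $a-Tu$ satisfies the other two with probability at least $\gamma r^{d/2}$. When it does, $(a-Tu)\cdot h^L$ stays within $Tr^{3/2}$ of its value at $x$ on $B$. By \eqref{u}, $f$ is then larger on $x+r\Sigma_0$ than anywhere on $\partial B$. So its maximum over $B$ is attained only in the interior.

This maximizer is almost surely unique. Indeed, integration along segments gives
\[
|h^L(y)-h^L(y')|\ge(1/\lambda-\tau_B^L)\,|y-y'|\qquad(y,y'\in B),
\]
so $h^L$ is injective on $B$. Take the $\F_L$-measurable decomposition of $B$ into polytopes on which $h^L$ is affine. Since $a$ is Gaussian, $f$ almost surely takes distinct values at their distinct vertices. The maximizers in each polytope form a face, so there is only one maximizer in $B$.

Each of the $(2r)^{-d}$ cubes thus has a strict local maximum in its interior with probability at least $\gamma r^{d/2}$. Hence $\E M\ge\gamma n^{d/2}$.
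\end{proof}

\end{document}
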